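# A SHORT CONVERGENCE PROOF FOR THE MODIFIED BROYDEN ALGORITHMS WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of a theorem of Pu and Tian: with exact line search, their modified Broyden algorithms converge one-step superlinearly on a uniformly convex function with bounded, Lipschitz continuous Hessian. One inequality for one potential function covers every parameter $\phi\in[0,1]$, and linear convergence need not be proved first. Under the same assumptions we also prove the $n$-step second-order rate, which Pu and Tian stated without proof.

## 1. Introduction

Variable metric algorithms are standard methods for the unconstrained problem

$$\min\{f(x);\ x\in \mathbb R^n\}. \tag{1.1}$$

For smooth uniformly convex functions and exact line search, Powell (1971) proved the superlinear convergence of the DFP algorithm, and Burmeister (1973) obtained its $n$-step second-order rate. By Dixon (1972), the other Broyden algorithms then generate the same points. Byrd, Nocedal and Yuan (1987) treated Wolfe searches for the convex Broyden class without DFP. Byrd and Nocedal (1989) simplified the BFGS analysis by means of the function $\operatorname{tr}B-\ln\det B$, and Jin, Jiang and Mokhtari (2026) used that function to obtain explicit rates. Without convexity, BFGS with exact search can fail (Mascarenhas (2004)).

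Pu and Tian (1994) added a rank-one correction to each Broyden update. It gives global convergence when the gradient is Lipschitz and the level set is bounded. Their main theorem (Theorem 6.1 there) says that the superlinear rate survives the correction. Variants with inexact searches were studied by Pu and Tian (2003) and by Pu, Gui and Tian (2004).

Dixon's theorem does not cover the corrected update, and the 1994 proof is long. It follows the traces of both the matrix and its inverse. It first establishes linear convergence, with separate arguments for $\phi=0$, $0<\phi<1$ and $\phi=1$, and then returns to the trace estimates for the superlinear rate. We show instead that one iteration raises the Byrd–Nocedal function by at most a term of a telescoping series, and the theorem follows by summation. No earlier convergence result is used.

The algorithms are as follows. Choose a point $x_1$ and a symmetric positive definite matrix $B_1$. Write $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$, and put

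$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kH_kg_k,\qquad y_k=g_{k+1}-g_k, \tag{1.2}$$

where $\alpha_k$ minimizes $f(x_k-\alpha H_kg_k)$ over $\alpha\ge0$. The algorithm stops at a zero gradient, so we suppose throughout that $g_k\neq0$ for all $k$. The Broyden update is

$$\tilde B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi\,(s_k^TB_ks_k)\,v_kv_k^T,\qquad v_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{1.3}$$

Here $\phi\in[0,1]$. Pu and Tian keep $\phi$ fixed, but below it may vary with $k$. For $k\ge2$ write $\tilde H_k=\tilde B_k^{-1}$. The correction is

$$B_k=\tilde B_k-\frac{\tilde B_kw_kw_k^T\tilde B_k}{1+w_k^T\tilde B_kw_k},\qquad\text{equivalently}\qquad H_k=\tilde H_k+w_kw_k^T, \tag{1.4}$$

where

$$w_k=\Big(\frac{\lambda_k}{g_k^TR_kg_k}\Big)^{1/2}R_kg_k,\qquad \lambda_k=\|Q_k\tilde H_kg_k\|. \tag{1.5}$$

The $Q_k$ and $R_k$ are arbitrary symmetric matrices with eigenvalues in a fixed interval $[q,r]$, $0<q\le r$.

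Section 2 contains the facts that need no convexity. Section 3 estimates the effect of (1.3) and of (1.4) on the potential. Section 4 proves the superlinear rate. Section 5 proves the $n$-step rate and discusses the sources of the argument.

We usually drop the index $k$ and write $+$ for $k+1$. The relation $a=O(b)$ means that $\|a\|\le Cb$ for all large $k$, with $C$ independent of $k$. For positive quantities, $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. We put

$$\gamma=g^THg,\qquad W=\frac{g_+^THg_+}{\gamma}. \tag{1.6}$$

## 2. The Update and the Global Convergence Without Convexity

The assumptions of this section are:

1. The gradient of $f$ is Lipschitz continuous on $\mathbb R^n$, with constant $L$.
2. The level set $\{x\mid f(x)\le f(x_1)\}$ is bounded.

The first lemma collects standard identities.

**Lemma 2.1.** *All the matrices $B_k$ and $\tilde B_k$ are positive definite, and*

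$$g_+^Ts=0,\qquad y^Ts=-g^Ts=\alpha\gamma>0,\qquad \tilde B_+s=y, \tag{2.1}$$

$$\tilde B_+=B+\frac1\gamma\Big(\frac{yy^T}{\alpha}-gg^T+\phi\,g_+g_+^T\Big),\qquad \det\tilde B_+=\frac{1+\phi W}{\alpha}\det B. \tag{2.2}$$

*Proof.* Suppose that $B$ is positive definite. Then $-Hg$ is a descent direction, so $\alpha>0$ and $g_+^Ts=0$. Hence $y^Ts=-g^Ts=\alpha\gamma$. From $Bs=-\alpha g$ we get $s^TBs=\alpha^2\gamma$ and $v=g_+/(\alpha\gamma)$. Substitution in (1.3) gives the first formula of (2.2), and this gives $\tilde B_+s=y$.

The vectors $H^{1/2}g/\sqrt\gamma$ and $H^{1/2}g_+/\sqrt{W\gamma}$ are orthonormal. The matrix $H^{1/2}\tilde B_+H^{1/2}$ is the identity on their orthogonal complement, and on their span it is represented by

$$\begin{pmatrix}1/\alpha&-\sqrt W/\alpha\\ -\sqrt W/\alpha&1+\phi W+W/\alpha\end{pmatrix}.$$

This block is positive definite, with determinant $(1+\phi W)/\alpha$. That proves (2.2) and the positive definiteness of $\tilde B_+$. By (1.4), $H_+$ is positive definite too, and the lemma follows by induction. ∎

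We next record the size of the correction. By (1.5),

$$\|w\|^2=\lambda\,\frac{g^TR^2g}{g^TRg}\in[q\lambda,\ r\lambda],\qquad (w^Tg)^2=\lambda\,g^TRg\in\big[q\lambda\|g\|^2,\ r\lambda\|g\|^2\big]. \tag{2.3}$$

Also $Hg=\tilde Hg+\lambda Rg$ and $\lambda/r\le\|\tilde Hg\|\le\lambda/q$, so

$$(r^{-1}-r\|g\|)\,\lambda\le\|Hg\|\le(q^{-1}+r\|g\|)\,\lambda. \tag{2.4}$$

The next theorem and its argument are those of Pu and Tian (1994).

**Theorem 2.1.** *Under assumptions 1–2 of this section, $g_k\to0$.*

*Proof.* Let $\delta=\gamma/\|Hg\|$. At distance $\tau$ from $x$ along the search ray, $f$ is at most $f(x)-\delta\tau+L\tau^2/2$. Thus $f(x)-f(x_+)\ge\delta^2/(2L)$. Since $f$ is bounded below, $\delta_k\to0$. For $k\ge2$, (1.4) gives $\gamma\ge(w^Tg)^2$, so (2.3) and (2.4) yield

$$\delta\ge\frac{q^2\|g\|^2}{1+qr\|g\|}.$$

The right side is a positive increasing function of $\|g\|>0$. Therefore $g_k\to0$. ∎

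## 3. Some Estimates for the Uniformly Convex Function

From now on the assumptions are:

1. $f$ is twice continuously differentiable, and there are $M\ge m>0$ such that the eigenvalues of its Hessian $G(x)$ lie in $[m,M]$ for all $x$.
2. $G(x)$ is Lipschitz continuous on $\mathbb R^n$.

These imply the assumptions of section 2, so $g_k\to0$. Hence (2.4) gives $\lambda\asymp\|Hg\|$, and (2.3) becomes

$$\|w\|^2\asymp\|Hg\|,\qquad (w^Tg)^2\asymp\|Hg\|\,\|g\|^2. \tag{3.1}$$

We shall use nothing more about (1.5).

Let $\bar x$ be the minimizer and $T=G(\bar x)^{1/2}$. In the variable $T(x-\bar x)$, replace $s,w$ by $Ts,Tw$, replace $g,y$ by $T^{-1}g,T^{-1}y$, and replace $H,\tilde H$ by $THT,T\tilde HT$. Formulas (1.2)–(1.4) and the numbers $\alpha,\gamma,W,w^Tg$ are preserved, and norms change by bounded factors. So (3.1), the two assumptions and the conclusions of our theorems are unaffected, apart from their constants. After subtracting a constant from $f$, we may therefore suppose in all proofs that

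$$\bar x=0,\qquad f(0)=0,\qquad G(0)=I. \tag{3.2}$$

The lemmas below are stated in these coordinates.

**Lemma 3.1.** *We have*

$$\sqrt{f(x)}\asymp\|x\|\asymp\|g\|,\qquad \sup_{j\ge k}\|g_j\|=O(\|g_k\|),\qquad s=O(\|g\|), \tag{3.3}$$

$$\alpha\gamma=y^Ts\asymp\|s\|^2,\qquad y-s=O(\|g\|\,\|s\|), \tag{3.4}$$

$$\sum_k\frac{\|s_k\|^2}{\|g_k\|}<\infty. \tag{3.5}$$

*Proof.* Assumption 1 gives $m\|x\|^2\le2f(x)\le M\|x\|^2$ and $m\|x\|\le\|g\|\le M\|x\|$. Since $f(x_k)$ decreases, (3.3) follows. Next, $y=\int_0^1G(x+\tau s)s\,d\tau$, and $G(x+\tau s)-I=O(\|g\|)$ for $0\le\tau\le1$ by assumption 2 and (3.3). This gives (3.4).

Since $g_+^Ts=0$, Taylor's formula at $x_+$ gives $f(x)-f(x_+)\ge m\|s\|^2/2$. Hence

$$\frac{\|s\|^2}{\|g\|}=O\Big(\frac{f(x)-f(x_+)}{\sqrt{f(x)}}\Big)=O\Big(\sqrt{f(x)}-\sqrt{f(x_+)}\Big).$$

The last differences telescope, which proves (3.5). ∎

For a positive definite matrix $A$ with eigenvalues $\mu_i$, let

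$$\psi(A)=\operatorname{tr}A-\ln\det A=\sum_{i=1}^n(\mu_i-\ln\mu_i).$$

Every summand is positive, and an upper bound on $\psi(A)$ bounds both $A$ and $A^{-1}$. We also put

$$e=\|g\|,\qquad \kappa=\frac{\|g\|}{\|s\|},\qquad D=(1-\phi)\frac{\|g_+\|^2}{\gamma}+\ln(1+\phi W)\ \ge0. \tag{3.6}$$

Thus $e\to0$ and $\kappa^{-1}=O(1)$. At this point no bounds are known for $\kappa$, $\alpha$ or $\alpha^{-1}$.

**Lemma 3.2.** *There is a $C>0$ such that, for all large $k$,*

$$\psi(\tilde B_+)-\psi(B)+D\le1+Ce+\ln\alpha-\alpha+C\alpha e\kappa. \tag{3.7}$$

*Proof.* Formulas (2.2) and $y^Ts=\alpha\gamma$ give the identity

$$\psi(\tilde B_+)-\psi(B)+D=\frac{\|y\|^2}{y^Ts}+\ln\alpha-\alpha\,\frac{\|g\|^2-\|g_+\|^2}{y^Ts}.$$

By (2.1) we have $-s^T(g+g_+)=y^Ts$. So Lemma 3.1 gives

$$\|y\|^2=y^Ts+(y-s)^Ty=y^Ts+O(e\|s\|^2),$$

$$\|g\|^2-\|g_+\|^2=-y^T(g+g_+)=y^Ts-(y-s)^T(g+g_+)=y^Ts+O(e^2\|s\|).$$

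Since $y^Ts\asymp\|s\|^2$, the two fractions in the identity are $1+O(e)$ and $1+O(e\kappa)$. ∎

**Lemma 3.3.** *There are $C,c>0$ such that, for all large $k$,*

$$\psi(B)-\psi(\tilde B)\le\ln\Big(1+\frac{Ce}{\alpha}\Big)-c\,\alpha e\kappa^3. \tag{3.8}$$

*Proof.* Let $z=w^T\tilde Bw$ and $a=2\|w\|^2$. By (1.4), $\det\tilde B=(1+z)\det B$ and $w^TBw=z/(1+z)$. Since $\|\tilde Bw\|\ge z/\|w\|$,

$$\psi(B)-\psi(\tilde B)=\ln(1+z)-\frac{\|\tilde Bw\|^2}{1+z}\le\ln(1+z)-2Z,\qquad Z=\frac{z^2}{a(1+z)}.$$

We have $\ln(1+z)\le\ln(1+a)+Z$. This is clear for $z\le a$, and for $z>a$ it follows from

$$\ln\frac{1+z}{1+a}\le\frac{z}{1+a}=\frac za\cdot\frac a{1+a}\le\frac za\cdot\frac z{1+z}=Z.$$

Therefore $\psi(B)-\psi(\tilde B)\le\ln(1+a)-Z$, and it remains to estimate $a$ and $Z$.

By (3.1) and (3.3), $a\asymp\|Hg\|=\|s\|/\alpha=O(e/\alpha)$. The Cauchy–Schwarz inequality gives $(w^Tg)^2\le(w^TBw)\,\gamma$. With (3.1) and (3.4) we obtain

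$$Z\ge\frac{(w^TBw)^2}{a}\ge\frac{(w^Tg)^4}{a\gamma^2}\asymp\frac{\|Hg\|\,\|g\|^4}{\gamma^2}\asymp\frac{\alpha\|g\|^4}{\|s\|^3}=\alpha e\kappa^3 .$$

This proves (3.8). ∎

## 4. The One-step Superlinear Convergence

When $\kappa$ is large, the cubic term in (3.8) outweighs the error terms of both lemmas. When $\kappa$ is bounded, $e$ is comparable to a term of the convergent series (3.5). The proof below treats both situations at once.

**Theorem 4.1.** *Let $f$ satisfy assumptions 1–2 of section 3. For any $x_1$, any symmetric positive definite $B_1$ and any parameters $\phi\in[0,1]$, a nonterminating run of the algorithm (1.2)–(1.5) satisfies*

$$\sum_{k}\frac{\|g_{k+1}\|^2}{\|g_k\|^2}<\infty. \tag{4.1}$$

*In particular, $\|g_{k+1}\|/\|g_k\|\to0$ and $\|x_{k+1}-\bar x\|/\|x_k-\bar x\|\to0$. Moreover $\alpha_k\to1$, and the matrices $B_k,H_k,\tilde B_k,\tilde H_k$ are bounded.*

*Proof.* Use the larger of the two constants $C$ in (3.7) and (3.8), and add the inequalities:

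$$\psi(\tilde B_+)-\psi(\tilde B)+D\le1+Ce+\ln(\alpha+Ce)-\alpha\big[1+e(c\kappa^3-C\kappa)\big]. \tag{4.2}$$

Let $K$ be the maximum of the polynomial $3C\tau^2+C\tau^3-c\tau^5$ over $\tau\ge0$. Then the square bracket is at least

$$t=1+3Ce-Ke\kappa^{-2}.$$

Since $\kappa^{-1}=O(1)$, we have $t=1+O(e)$. In particular $t>0$ for large $k$, and $\ln t=t-1+O(e^2)$. Put $\beta=t(\alpha+Ce)$. Replacing the bracket in (4.2) by $t$ gives

$$\psi(\tilde B_+)-\psi(\tilde B)+D+(\beta-1-\ln\beta)\le Ce(1+t)-\ln t=Ke\kappa^{-2}-Ce+O(e^2).$$

Hence, for all large $k$,

$$\psi(\tilde B_{k+1})+D_k+(\beta_k-1-\ln\beta_k)\le\psi(\tilde B_k)+K\,\frac{\|s_k\|^2}{\|g_k\|}. \tag{4.3}$$

The three terms on the left are nonnegative. Summing (4.3) and using (3.5), we find that

$$\sup_k\psi(\tilde B_k)<\infty,\qquad \sum_kD_k<\infty,\qquad \beta_k-1-\ln\beta_k\to0.$$

The first statement bounds $\tilde B_k$ and $\tilde H_k$. The third gives $\beta_k\to1$, and so $\alpha_k\to1$. Then $\|w\|^2\asymp\|s\|/\alpha=O(e)$, and (1.4) gives

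$$B-\tilde B=O(\|g\|),\qquad H-\tilde H=O(\|g\|). \tag{4.4}$$

Thus $B_k$ and $H_k$ are bounded as well.

Let $\rho=\|g_+\|/\|g\|$. By these bounds there is a $c_1>0$ such that $\|g_+\|^2/\gamma$ and $W$ are both at least $c_1\rho^2$. Since $\ln(1+\tau)$ has slope at most one for $\tau\ge0$,

$$D\ge(1-\phi)c_1\rho^2+\ln(1+\phi c_1\rho^2)\ge\ln(1+c_1\rho^2).$$

So $\sum\ln(1+c_1\rho_k^2)<\infty$, which is equivalent to (4.1). The statement about $x_k$ follows from (3.3). ∎

## 5. The n-step Second-order Convergence and a Discussion

We keep the assumptions of section 3 and the normalization (3.2). Theorem 4.1 gives

$$\|s\|\asymp\|g\|,\qquad \gamma\asymp\|g\|^2,\qquad \alpha\asymp1. \tag{5.1}$$

The next lemma is the classical conjugacy induction for quadratic functions, with the error terms retained.

**Lemma 5.1.** *Let $u_i=s_i/\|s_i\|$. For $k\le i<j\le k+n$,*

$$s_j^Tu_i=O(\|g_k\|^2). \tag{5.2}$$

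*Proof.* Write $\varepsilon=\|g_k\|$ and $u=u_i$. By (3.3), $\|g_j\|=O(\varepsilon)$ for $j\ge k$, that is, $\varepsilon=O(\varepsilon^2/\|g_j\|)$. We show by induction on $j=i+1,\dots,k+n$ that

$$g_j^Tu=O(\varepsilon^2),\qquad (B_j-I)u=O(\varepsilon^2/\|g_j\|). \tag{5.3}$$

By (4.4), it is enough to verify the second relation with $\tilde B_j$ in place of $B_j$.

For $j=i+1$, (2.1) and (3.4) give $g_j^Tu=0$ and $(\tilde B_j-I)u=(y_i-s_i)/\|s_i\|=O(\varepsilon)$.

Suppose that (5.3) holds for $j$. Since $B_js_j=-\alpha_jg_j$,

$$s_j^Tu=-\alpha_jg_j^Tu-s_j^T(B_j-I)u=O(\varepsilon^2),$$

which is (5.2) for this $j$. By (3.4) we get $y_j^Tu=O(\varepsilon^2)$, and hence $g_{j+1}^Tu=O(\varepsilon^2)$. Thus each of $g_j,y_j,g_{j+1}$ has norm $O(\|g_j\|)$ and has inner product $O(\varepsilon^2)$ with $u$. From (2.2) and (5.1),

$$(\tilde B_{j+1}-B_j)u=O(\varepsilon^2/\|g_j\|).$$

Since $\|g_{j+1}\|=O(\|g_j\|)$, this proves (5.3) for $j+1$. There are at most $n$ induction steps, so the constants do not depend on $k$. ∎

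**Theorem 5.1.** *Under the assumptions of Theorem 4.1,*

$$\|x_{k+n}-\bar x\|=O(\|x_k-\bar x\|^2).$$

*Proof.* The Gram matrix of the $n+1$ unit vectors $u_k,\dots,u_{k+n}$ in $\mathbb R^n$ is singular, so it is not strictly diagonally dominant. Hence $|u_j^Tu_i|\ge1/n$ for some $k\le i<j\le k+n$. For this pair, Lemma 5.1 gives $\|s_j\|\le n|s_j^Tu_i|=O(\|g_k\|^2)$. By (3.3) and (5.1),

$$\|g_{k+n}\|=O(\|g_j\|)=O(\|s_j\|)=O(\|g_k\|^2).$$

The theorem follows from $\|x\|\asymp\|g\|$. ∎

Theorems 2.1, 4.1 and 5.1 contain Theorems 2.1, 6.1 and 7.1 of Pu and Tian (1994), with no added assumption. Their two linear convergence theorems become consequences of (4.1). The proof needs no inverse form of the Broyden update, no recurrence for $\operatorname{tr}H$, and no distinction between values of $\phi$. It also avoids the two arguments that their paper takes from elsewhere, namely the proof of Lemma 4.2 of Byrd, Nocedal and Yuan (1987) and a summation lemma of Pu.

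Several ingredients are borrowed. The function $\psi$ is due to Byrd and Nocedal (1989). The observation that the correction lowers the trace, and that this can offset the error caused by $y\ne s$, is in (3.7)–(3.8) of Pu and Tian (1994). The telescoping of $\sqrt f$ is familiar from Łojasiewicz-type arguments; see Absil, Mahony and Andrews (2005). Kumada, Marumo and Takeda (2026) add a multiple of $\sqrt{f-\min f}$ to a matrix potential for a different BFGS variant, in which a gradient safeguard supplies linear convergence beforehand. The new step here is (4.3). Its only error term is a multiple of $\|s_k\|^2/\|g_k\|$, which is known to be summable before any rate has been proved.

We have treated exact searches only. Our comparison is with the 1994 proof, the only one we know for this theorem; we have not consulted the full texts of the 2003 and 2004 papers on inexact searches. Pu and Tian also remark, outside their theorems, that the matrices $B_k$ converge. We neither use nor prove that remark.
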